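# Predictive regression with no moment conditions on the predictors: normal inference at the best possible rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shephard (2020) downweights extreme predictors to get an unbiased, root-$n$, asymptotically normal regression estimator with heteroskedasticity robust standard errors. His predictors need a mean and his errors a variance. This paper removes the condition on the predictors and finds the best rate at which inference is possible. When the errors have $q\ge2$ moments, it is enough to cap each observation's share of the squared weights at order $n^{-2/q}$. The resulting estimator is exactly unbiased and has normal t-ratios. For $q>2$ and thick tailed predictors it can converge polynomially faster than root-$n$. A matching lower bound holds for all pointwise valid confidence intervals and every predictor law with a moment of some positive order. Finally, the semiparametric efficiency bound is attainable with no predictor moments if $q>2$, and in general is unattainable if $q=2$.

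## 1 Introduction

Let $Y_1$ be an outcome and $X_1$ a vector of $d$ predictors, one of which may be an intercept. The model is
$$Y_1=X_1^T\beta+U_1,\qquad E[U_1|X_1]=0,\qquad \sigma^2(X_1)=E[U_1^2|X_1].$$
Split $X_1$ into $r$ predictors of interest $D_1$ and controls $C_1$. The estimand $\theta\in\mathbb R^r$ is the coefficient on $D_1$. The case $\theta=\beta$ is allowed. The data are $n$ i.i.d. copies of $(X_1,Y_1)$, stacked as $\mathbf X=(\mathbf D,\mathbf C)$, $\mathbf Y$ and $\mathbf U$.

The robust standard errors of White (1980) are justified using four moments of the predictors, which financial data may lack. Shephard (2020) weights the $j$-th squared residual by $1/\|X_j\|$. His main result (his Theorem 5, with Section 4.3) is root-$n$ normal inference when $E\|X_1\|<\infty$ and $E[U_1^2]<\infty$. The price is that the most informative observations are heavily discounted. It is natural to ask how much of this price has to be paid.

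Choose a number $k>0$ and a working scale function $s\ge1$, and write $s_j=s(X_j)$. The default is $s\equiv1$. Select instruments $G_1,\dots,G_n\in\mathbb R^r$ to solve
$$\max\ \Big|\det\sum_{j=1}^nG_jD_j^T\Big|\quad\text{subject to}\quad\sum_{j=1}^nG_jC_j^T=0,\quad\sum_{j=1}^ns_j^2G_jG_j^T\preceq I_r,\quad\max_j\|G_j\|^2\le\frac1k.\tag{1}$$
The estimator and its estimated variance are
$$\tilde\theta=S^{-1}\sum_{j=1}^nG_jY_j,\qquad\hat V_n=S^{-1}\Big(\sum_{j=1}^n\hat U_j^2G_jG_j^T\Big)S^{-T},\qquad S=\sum_{j=1}^nG_jD_j^T,$$
where the $\hat U_j$ are the least squares residuals. Nothing is truncated in $\hat V_n$.

There are three main findings.

1. If $E|U_1|^q<\infty$ and $k$ is of order $n^{2/q}$, then $\tilde\theta$ delivers normal inference with no moment condition on the predictors (Theorem 3). The only other requirements are identification and a nondegenerate error variance.
2. When $q=2$, or $s$ is within constant factors of $\sigma$, the standard error has the order of an explicit function $\rho_{n,q}$ of the design. No valid confidence interval, however constructed, improves on this order across the model (Theorem 5).
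3. For $q>2$ a companion estimator attains the efficiency bound, again with no predictor moments (Theorem 6). For $q=2$ this is impossible, even with one Gaussian predictor (Theorem 7).

Section 2 discusses the scalar case and earlier work. Section 3 studies the program (1), and Section 4 gives the conditional and unconditional properties of $\tilde\theta$. Section 5 has the lower bounds, Section 6 treats efficiency and Section 7 concludes. The longer proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $A_n\asymp_pB_n$ means that $A_n/B_n$ and $B_n/A_n$ are both $O_p(1)$.

## 2 Why $\tilde\theta$ is of interest, and the literature

In this section there is one predictor, no intercept, and $s\equiv1$. No $X_j$ is zero and $k\le n$. I make six points.

### 2.1 Deriving $\tilde\theta$

First, the solution of (1) clips the predictor. Let $t$ be the largest solution of $\sum_j\min(X_j^2/t^2,1)=k$, and put $g_j=\operatorname{sign}(X_j)\min(|X_j|,t)$. Then $G_j=g_j/(t\sqrt k)$ has $\sum_jG_j^2=1$ and maximizes the Lagrangian $\sum_j(G_jX_j-t\sqrt k\,G_j^2/2)$ over $|G_j|\le k^{-1/2}$. So
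$$\tilde\theta=\frac{\sum_jg_jY_j}{\sum_jg_jX_j}.$$
At $k=1$ this is least squares. At $k=n$ it is $\sum_j\operatorname{sign}(X_j)Y_j/\sum_j|X_j|$, the scalar form of Shephard's estimator.

### 2.2 Main properties of $\tilde\theta$

Second, $k=n^{2/q}$ is the critical amount of clipping. With $q$ moments the largest error in the sample is $o_p(n^{1/q})=o_p(\sqrt k)$, so the cap makes every observation negligible. In the other direction, an outlier of size $n^{1/q}$ can be too rare to appear in the sample and still shift the conditional mean. An estimator that leans on far fewer than $k$ observations cannot allow for that shift.

### 2.3 Links to other estimators

Third, sign instruments go back to Cauchy and were revived by So and Shin (1999). Ibragimov, Kim and Skrobotov (2025) pair them with least squares residuals, as is done here, and their test for a single predictor needs no predictor moments. They leave inference on one coefficient of a multiple regression for future work. Kasparis (2026) studies weighted instruments for thick tailed predictors under a constant conditional error variance. Both papers allow persistent time series, which this paper does not.

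Fourth, Hill and Renault (2010) obtain normal limits at rates which can exceed root-$n$ by trimming the estimating equations. That trimming involves the errors. Here only the predictors determine the instruments, so there is no bias under skewed errors.

Fifth, capping weights is an established idea. Krasker and Welsch (1982) bound the self-standardized influence. Javanmard and Montanari (2014) constrain the largest weight to obtain a central limit theorem. Armstrong, Kolesár and Kwon (2020) control the largest share of the squared weights. To my knowledge, the new elements here are the program (1), the critical order of the cap, its optimality for general predictor laws, and the threshold for efficiency at $q=2$.

### 2.4 Comparison with least squares

Sixth, let the predictor have tail index $\alpha\in(1,2)$, and let $\sigma$ be bounded above and away from zero. Least squares has error of order $n^{-1/\alpha}$, but a few observations dominate it, so the central limit theorem does not apply. Shephard's estimator has error of order $n^{-1/2}$. Theorem 4 shows that $\tilde\theta$ has standard error of order $n^{-\kappa}$, where
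$$\kappa=\frac2q\cdot\frac12+\Big(1-\frac2q\Big)\frac1\alpha .$$
For $\alpha=3/2$ the exponent is $1/2$, $7/12$ and $5/8$ at $q=2,4,8$. It tends to the least squares value $2/3$ as $q$ increases.

## 3 Identification and estimation of $\theta$

**Assumption (Joint law of $(X_1,Y_1)$).**

- **A1.** $E[U_1|X_1]=0$, and $\Pr(X_1^Tb=0)<1$ for every $b\neq0$.
- **A2.** $E|U_1|^q<\infty$ for a given $q\ge2$, and $E[s(X_1)^2]<\infty$.
- **A3.** $\sigma(X_1)>0$ almost surely. If $q>2$, then $\sigma(X_1)/s(X_1)$ is bounded away from zero.

The second half of A1 is necessary and sufficient for the conditional mean to identify $\beta$. With $s\equiv1$ the assumptions place no restriction on the tails of $X_1$. Shephard centers the predictors at their mean, which need not exist here. Centering does not change the slope parameters.

Let $\nu$ be the smallest number of rows of $\mathbf X$ whose removal leaves a matrix of rank below $d$. For rows in general position, $\nu=n-d+1$. For $w\in\mathbb R^n$ and $a\in\mathbb R^d$, define
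$$\|w\|_s^2=\sum_js_j^2w_j^2,\qquad N(w)=\max\{\|w\|_s,\sqrt k\,\|w\|_\infty\},\qquad\rho_k(a)=\min\{N(w):\mathbf X^Tw=a\}.$$
Write $\rho_{n,q}(a)$ for $\rho_k(a)$ at $k=n^{2/q}$. A contrast $a\in\mathbb R^r$ is padded with zeros when a $d$-vector is needed, so $a^T\theta=a^T\beta$. Contrasts are always nonzero.

Let $\mathbf G$ have rows $G_j^T$. Applying one orthogonal matrix to all the $G_j$ changes neither (1) nor $\tilde\theta$. By the polar decomposition, $S$ can therefore be taken symmetric and positive definite, and this is done from now on. Then (1) is the concave problem of maximizing $\log\det S$ over a convex set.

**Theorem 1.** *Let $0<k\le\nu/r$. Then (1) has a unique solution with $S$ symmetric and positive definite, and $\sum_js_j^2G_jG_j^T=I_r$. For every $a\in\mathbb R^r$, $a^T\tilde\theta=w^T\mathbf Y$, where $w=\mathbf GS^{-1}a$ satisfies*
$$\mathbf X^Tw=a,\qquad k\|w\|_\infty^2\le\|w\|_s^2,\qquad\rho_k(a)\le\|w\|_s\le r\rho_k(a).\tag{2}$$

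The proof is in Section 8.1. Maximizing a determinant to control all directions at once is a device of Lewis (1979).

**Remark 1.** Call a linear unbiased estimator $\mathbf L^T\mathbf Y$ of $\theta$ *capped* if $k\|\mathbf La\|_\infty^2\le\|\mathbf La\|_s^2$ for all $a$. Let $\Sigma=\sum_js_j^2L_jL_j^T$ be its working variance. Then $\mathbf L\Sigma^{-1/2}$ is feasible in (1), with value $(\det\Sigma)^{-1/2}$. So $\tilde\theta$ minimizes $\det\Sigma$ among capped estimators. By the Gauss–Markov theorem, it equals least squares with weights $s_j^{-2}$ whenever that estimator is capped.

**Example 1.** Suppose there is an intercept, $r=d$ and $s(x)^2=\|x\|$. Weighted least squares is then Shephard's estimator, apart from his centering. Its weights have the form $w_j=X_j^T\lambda/\|X_j\|$, so it is capped when $k\le\lambda_{\min}(\sum_jX_jX_j^T/\|X_j\|)$. If $E\|X_1\|<\infty$ and $k\le cn$ for a small enough $c$, this holds with probability tending to one. So Theorem 3 below covers his estimator, under his moment conditions, when $\sigma>0$.

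## 4 Properties of $\tilde\theta$

### 4.1 Conditional properties

In this subsection all probabilities and expectations are conditional on $\mathbf X$, which is any matrix of rank $d$. The $U_j$ are independent with mean zero and variances $\sigma_j^2<\infty$. Define
$$\Lambda=\inf_{\tau>0}\Big\{d\tau^2+\sum_{j=1}^nE[U_j^21_{|U_j|>\tau}]\Big\}.$$

**Theorem 2.** *If $0<k\le\nu/r$, then $\tilde\theta$ is unbiased, with variance $V_n=S^{-1}(\sum_j\sigma_j^2G_jG_j^T)S^{-1}$.*

*Further, let $w$ be any fixed weights with $v=\sum_jw_j^2\sigma_j^2>0$. Put $\hat v=\sum_jw_j^2\hat U_j^2$ and $\delta(w)=\Lambda\|w\|_\infty^2/v$. If $\delta(w)<1$, then*
$$E\big|\sqrt{\hat v/v}-1\big|\le4\,\delta(w)^{1/2},\qquad\sup_x\Big|\Pr\Big(\frac{w^T\mathbf U}{\sqrt{\hat v}}\le x\Big)-\Phi(x)\Big|\le5\,\delta(w)^{1/4}.$$

The proof is in Section 8.2. The ratio may be given any value when $\hat v=0$.

If $\sigma_j\ge ts_j$ for all $j$, then (2) gives $\delta(w)\le\Lambda/(t^2k)$ for every contrast of $\tilde\theta$. This bounds the error of the feasible t-ratio in finite samples, however extreme the predictors are.

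### 4.2 Unconditional inference

**Theorem 3 (Main result).** *Let the data be i.i.d. and obey A1–A3. Fix $c>0$ and take $k=\min(cn^{2/q},\nu/r)$.*

*(a) With probability tending to one $\tilde\theta$ exists, and*
$$V_n^{-1/2}(\tilde\theta-\theta)\xrightarrow{d}N(0,I_r),\qquad V_n^{-1/2}\hat V_nV_n^{-1/2}\xrightarrow{p}I_r .$$
*So every t-ratio is asymptotically $N(0,1)$ and the Wald statistic is asymptotically $\chi^2_r$.*

*(b) If $q=2$, or if $\sigma/s$ is bounded, then for every contrast $a$,*
$$(a^T\hat V_na)^{1/2}\asymp_p\rho_{n,q}(a)=O_p(n^{-1/2}).$$

*(c) Let the law vary with $n$, with $r$ fixed, $d=o(n)$ and $s\equiv1$. Suppose $|U_1|^q$ is uniformly integrable, $\sigma$ is uniformly bounded away from zero, and $\Pr(X_1^Tb=0)=0$ for all $b\ne0$. Then (a) holds with $k=\min\{cd(n/d)^{2/q},\nu/r\}$.*

The proof is in Section 8.3.

### 4.3 The size of the standard errors

**Theorem 4.** *Assume A1, and let $s\equiv1$, $q\ge2$ and $\alpha\in(0,2)\setminus\{1\}$. Suppose there are $c_1,c_2,t_0>0$ such that*

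- *$\Pr(|X_1^Tb|>t)\ge c_1t^{-\alpha}$ for all $t\ge t_0$ and all $b$ with $a^Tb=1$;*
- *$\Pr(|X_1^Tb_0|>t)\le c_2t^{-\alpha}$ for all $t>0$ and some $b_0$ with $a^Tb_0=1$.*

*Then*
$$\rho_{n,q}(a)\asymp_pn^{-\kappa},\qquad\kappa=\frac1\alpha-\frac1q\min\Big(1,\frac2\alpha-1\Big).$$

The proof is in Section 8.5. The conditions hold, for example, for each slope in a regression on an intercept and a nondegenerate multivariate Student $t_\alpha$ vector. The estimator does not use $\alpha$.

## 5 Limits on the precision of any method

Fix the law of $X_1$, obeying A1, and the function $s$. For $q>1$, let $\mathcal P_q$ be the set of laws with
$$Y_1=X_1^T\beta+s(X_1)\varepsilon_1+W_1,\qquad E[W_1|X_1]=0,\qquad E|W_1|^q<\infty,$$
where $\beta\in\mathbb R^d$ and $\varepsilon_1\sim N(0,1)$ is independent of $(X_1,W_1)$. Let $\mathcal P_\infty$ be the subset with $W_1$ bounded.

Suppose $q\ge2$ and $E[s(X_1)^q]<\infty$. By Theorem 3, the usual interval based on $\tilde\theta$ has asymptotically exact coverage at every law in $\mathcal P_q$. Its length is of order $\rho_{n,q}(a)$ at every law in $\mathcal P_\infty$. Part (b) below shows that this order cannot be reduced. Intervals are closed and may be any measurable function of the data.

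**Theorem 5.** *Let $q>1$.*

*(a) Fix any $\mathbf X$ of rank $d$. Let $U_j=s_j\varepsilon_j+W_j$, with all the $\varepsilon_j$ and $W_j$ independent. Suppose an interval covers $a^T\beta$ with probability at least $0.95$ for all $\beta$ and all mean zero $W_j$ with $n^{-1}\sum_jE|W_j|^q\le2^q$. Then, when every $W_j=0$, its length is at least $\rho_{n,q}(a)/9$ with probability at least $0.6$.*

*(b) Suppose $E\|X_1\|^\epsilon<\infty$ for some $\epsilon>0$. Let $I_n$ be intervals whose length is $o_p(\rho_{n,q}(a))$ at every law in $\mathcal P_\infty$. Then there is a fixed law in $\mathcal P_q$ at which*
$$\liminf_{n\to\infty}\Pr(a^T\beta\in I_n)=0 .$$

The proof is in Section 8.6. Part (a) is a two point bound in the style of Donoho (1994), using the unseen outliers of Bahadur and Savage (1956). Part (b) asks for no uniformity of coverage. It uses Baire's theorem, as Freedman (1965) did in a different statistical problem.

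**Remark 2.** The value of $q$ has to be assumed. In the setting of Theorem 4, an interval valid on $\mathcal P_q$ cannot attain the rate for a larger $q$ throughout $\mathcal P_\infty$, although the errors there have all moments.

**Remark 3.** The error variance is needed for root-$n$ inference. Let $1<q<2$, $s\equiv1$ and $E\|X_1\|<\infty$. If $\mathbf X^Tw=a$ then $\|a\|\le\|w\|_\infty\sum_j\|X_j\|$, so $\rho_{n,q}(a)$ is at least of order $n^{1/q-1}$. Hence any interval of length $O_p(n^{-1/2})$ on $\mathcal P_\infty$ fails at some law in $\mathcal P_q$.

## 6 The efficiency bound

### 6.1 More than two error moments

Assume $\sigma\ge\underline\sigma>0$, and define
$$J_R=E[\sigma^{-2}(X_1)X_1X_1^T1_{\|X_1\|\le R}],\qquad V^*=\lim_{R\to\infty}J_R^{-1}.$$
Under A1, $J_R$ is invertible for large $R$, and the limit exists by monotonicity. When $J_\infty$ is finite, $V^*=J_\infty^{-1}$ is the bound of Chamberlain (1987). Robinson (1987) attained it with estimated weights, under moment conditions on the predictors. The following construction is a split sample variant of his approach.

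Use the first $m=\lceil\sqrt n\rceil$ observations as a pilot. For large $n$, let $\ell$ be the largest positive integer with $(2\ell2^\ell)^d\le\log n$. Divide $[-\ell,\ell)^d$ into dyadic cubes $A$ of side $2^{-\ell}$. Let $\hat p_A$ and $\hat\mu_A$ be the pilot averages of $1_{X_j\in A}$ and $1_{X_j\in A}\hat U_j^2$, using least squares residuals from the pilot alone. Put
$$\hat\omega(x)=\frac{\hat p_A}{\hat\mu_A+(\log n)^{-2}}\quad\text{for }x\in A,$$
and $\hat\omega=0$ outside the cubes.

Let $\check\beta$ be weighted least squares on the observations $j>m$, with weights $\hat\omega(X_j)$. It is unbiased given $\mathbf X$ and the pilot. Write $\check V_n$ for its conditional variance. Estimate this as in Theorem 2, using least squares residuals from the observations $j>m$.

**Theorem 6.** *Assume A1, $\sigma\ge\underline\sigma>0$, and $E|U_1|^q<\infty$ for some $q>2$, which need not be known. Then the conclusions of Theorem 3(a) hold for $\check\beta$ and $\check V_n$, and*
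$$n\check V_n\xrightarrow{p}V^*,\qquad\sqrt n(\check\beta-\beta)\xrightarrow{d}N(0,V^*).$$
*Any weights with $\mathbf X^Tw=a$ satisfy $n\sum_jw_j^2\sigma_j^2\ge a^TV^*a-o_p(1)$.*

The proof is in Section 8.7. The last claim shows that $V^*$ is no larger than the asymptotic variance of Shephard's estimator or of least squares.

The two estimators can be merged, at the cost of exact unbiasedness. Let $\widetilde{se}$ and $\check{se}$ be their standard errors for $a^T\theta$. Draw $\zeta$ uniformly from $(1/2,1)$, independently of the data. Report $a^T\tilde\theta$ if $\widetilde{se}<\zeta\,\check{se}$, and $a^T\check\beta$ otherwise.

**Corollary 1.** *Under the conditions of Theorem 3(a) with $q>2$, the reported t-ratio is asymptotically $N(0,1)$, and the reported standard error is at most $\min(\check{se},2\,\widetilde{se})$.*

This is also proved in Section 8.7. A single procedure therefore has both the efficient variance and the rate of Theorem 3(b).

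### 6.2 Exactly two error moments

**Theorem 7.** *Take $s\equiv1$ in Section 5. Suppose that at every law in $\mathcal P_\infty$ an estimator $T_n$ satisfies*
$$\sqrt n(T_n-a^T\beta)=n^{-1/2}\sum_{j=1}^ng(X_j)U_j+o_p(1),\tag{3}$$
*where $g(X_1)$ is square integrable but not essentially bounded. The function $g$ may depend on the law. Then at some law in $\mathcal P_2$, $\sqrt n(T_n-a^T\beta)$ is not bounded in probability.*

The proof is in Section 8.8.

**Example 2.** Consider the slope in a regression on an intercept and one Gaussian predictor. An efficient estimator satisfies (3) with $g(x)=x^TJ_\infty^{-1}a/\sigma^2(x)$. On $\mathcal P_\infty$ this is unbounded, because $\sigma$ is bounded and the predictor's coefficient in the numerator is $a^TJ_\infty^{-1}a>0$. So no estimator that is efficient on $\mathcal P_\infty$ is even root-$n$ consistent throughout Shephard's model. Under his error assumption, some loss of efficiency is unavoidable.

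## 7 Conclusions

Normal inference in predictive regression needs no moments of the predictors. The moments of the errors determine how much weight extreme predictors can safely carry. With $q$ moments, the largest share of the squared weights should be capped at order $n^{-2/q}$. Shephard's downweighting is the case $q=2$. Any stronger moment assumption allows full efficiency and, for thick tailed predictors, can raise the rate.

The results have limits. The optimality of $\tilde\theta$ concerns the order of the interval length and not its constant. For $q>2$ it needs a working scale within constant factors of $\sigma$. The observations are independent, and no numerical evidence on the choice of $c$ is offered.

## 8 Appendix

### 8.1 Proof of Theorem 1

Since $\nu>0$, $\mathbf X$ has rank $d$. The feasible set is compact and convex, and contains a small multiple of the least squares weights. So a maximizer exists and has $S$ nonsingular.

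*The matrix constraint binds.* Suppose $M=\sum_js_j^2G_jG_j^T$ has a unit eigenvector $e$ with eigenvalue $1-\gamma<1$. Call row $j$ active if $\|G_j\|^2=1/k$. Each active row adds at least $1/k$ to $\operatorname{tr}M<r$. So fewer than $rk\le\nu$ rows are active, and the other rows of $\mathbf X$ span $\mathbb R^d$. Hence some $z\in\mathbb R^n$ vanishes on the active rows and has $\mathbf D^Tz=Se$ and $\mathbf C^Tz=0$.

For small $t>0$, $\mathbf G_t=\mathbf G+tze^T$ obeys the first and third constraints, and $\det(\mathbf G_t^T\mathbf D)=(1+t)\det S$. Let $h=\sum_js_j^2z_jG_j$. For every unit vector $y$,
$$\|\mathbf G_ty\|_s^2\le1-\gamma(e^Ty)^2+2t\|h\||e^Ty|+t^2\|z\|_s^2\le1+Kt^2,\qquad K=\|h\|^2/\gamma+\|z\|_s^2 .$$
So $\mathbf G_t/\sqrt{1+Kt^2}$ is feasible. It multiplies the determinant by $(1+t)(1+Kt^2)^{-r/2}$, which exceeds one for small $t$. This contradiction gives $M=I_r$.

*Uniqueness.* By concavity of $\log\det$, the midpoint of two distinct solutions is a solution. By strict convexity it has $\sum_js_j^2\|G_j\|^2<r$, contradicting $M=I_r$.

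*Proof of (2).* Put $u=S^{-1}a$, so $w=\mathbf Gu$ and $\mathbf X^Tw=a$. Then $\|w\|_s=\|u\|$ and $|w_j|\le\|u\|/\sqrt k$. Hence $\|w\|_s=N(w)\ge\rho_k(a)$.

Let $w^*$ attain $\rho=\rho_k(a)$. The matrix $\mathbf G'=w^*u^T/(\rho\|u\|)$ is feasible. So the derivative of the log absolute determinant at $\mathbf G$, in the direction $\mathbf G'-\mathbf G$, is at most zero:
$$0\ge\operatorname{tr}(S^{-1}\mathbf G'^T\mathbf D)-r=\frac{a^TS^{-1}u}{\rho\|u\|}-r=\frac{\|u\|}\rho-r .$$
QED.

### 8.2 Proof of Theorem 2

The mean and variance follow from $\tilde\theta-\theta=S^{-1}\mathbf G^T\mathbf U$.

Scale $w$ so that $v=1$. For $\tau>0$ put
$$e=\tau\|w\|_\infty,\qquad L=\|w\|_\infty^2\sum_jE[U_j^21_{|U_j|>\tau}],\qquad\delta=de^2+L .$$
It is enough to prove both bounds with this $\delta$ whenever $\delta\le1$, and then take the infimum over $\tau$. Note that $e\le\sqrt\delta$ and $L\le\sqrt\delta$.

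Let $\mathbf P$ be the projection onto the columns of $\mathbf X$, so the residual vector is $\mathbf U-\mathbf{PU}$. Since $0\le P_{jj}\le1$ and $\sum_jP_{jj}=d$,
$$E\|\mathbf{PU}\|^2=\sum_jP_{jj}\sigma_j^2\le\Lambda.\tag{4}$$
Let $Q=\sum_jw_j^2U_j^2$. The triangle inequality gives $|\sqrt{\hat v}-\sqrt Q|\le\|w\|_\infty\|\mathbf{PU}\|$, which has mean at most $\sqrt\delta$.

The sum $\sum_jw_j^2U_j^21_{|U_j|\le\tau}$ has variance at most $e^2$, and the rest of $Q$ has mean at most $L$. So $E|\sqrt Q-1|\le E|Q-1|\le e+2L$. Together these give $E|\sqrt{\hat v}-1|\le4\sqrt\delta$.

Chen and Shao (2001) prove the following. If $Z_j$ are independent, with mean zero and variances summing to one, then
$$\sup_x\Big|\Pr\Big(\sum_jZ_j\le x\Big)-\Phi(x)\Big|\le4.1\sum_jE[Z_j^2\min(1,|Z_j|)].$$
For $Z_j=w_jU_j$ the right side is at most $4.1(e+L)\le8.2\sqrt\delta$.

Let $0<h\le1/2$. On the event $|\sqrt{\hat v}-1|\le h$, the event that the ratio is at most $x$ lies between the two events $\{w^T\mathbf U\le x\pm h|x|\}$. Also $|\Phi(x\pm h|x|)-\Phi(x)|\le h|x|\Phi'(x/2)\le h/2$. By Markov's inequality, the total error is at most
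$$8.2\sqrt\delta+4\sqrt\delta/h+h/2 .$$
The claim is trivial unless $\delta^{1/4}\le1/5$. In that case $h=2\delta^{1/4}$ gives at most $4.64\,\delta^{1/4}$. QED.

### 8.3 Proof of Theorem 3

*Step 1: the design.* By A1, $d$ independent rows are linearly independent with positive probability. So for some $K$, with positive probability they form a matrix whose inverse has norm at most $K$. Split the sample into blocks of $d$ rows, and call such blocks good.

By the law of large numbers there is $c_0>0$ such that, with probability tending to one, at least $c_0n$ blocks are good. Work on this event. Then $\nu\ge c_0n$, so $c'n^{2/q}\le k\le cn^{2/q}$ for a constant $c'>0$.

Solve $\mathbf X^Tw=a$ within each good block and average the solutions. The result has $\|w\|_\infty\le K\|a\|/(c_0n)$. Since $\sum_js_j^2=O_p(n)$ and $n^{2/q}\le n$, this gives $\rho_{n,q}(a)=O_p(n^{-1/2})$.

*Step 2: the errors.* Take $\tau=\eta(n/d)^{1/q}$ in the definition of $\Lambda$. Then
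$$E\Lambda\le d(n/d)^{2/q}\big\{\eta^2+\eta^{2-q}E[|U_1|^q1_{|U_1|>\tau}]\big\}.$$
Letting $n\to\infty$ and then $\eta\to0$ gives
$$\Lambda=o_p\big(d(n/d)^{2/q}\big).\tag{5}$$

*Step 3: the variance.* For any $w$ obeying (2) and any $t>0$,
$$v\ge t^2\|w\|_s^2\Big(1-\frac1k\sum_js_j^21_{\sigma_j<ts_j}\Big).$$
If $q>2$, the sum is zero for small $t$, by A3. If $q=2$, use A2, A3 and dominated convergence to choose $t$ with $E[s_1^21_{\sigma_1<ts_1}]<c'/2$. In both cases, with probability tending to one, $v\ge t^2\|w\|_s^2/2$ for all contrasts at once. On that event
$$\sup_a\delta(w)\le2\Lambda/(t^2k)=o_p(1).$$

*Part (a).* Fix a unit vector $u$ and apply Theorem 2 to the contrast $a=V_n^{-1/2}u$, which depends only on $\mathbf X$. Here $v=1$ and $\hat v=u^TV_n^{-1/2}\hat V_nV_n^{-1/2}u$. So $\hat v\to1$ in probability, and $u^TV_n^{-1/2}(\tilde\theta-\theta)$ is asymptotically $N(0,1)$. Polarization and the Cramér–Wold device give the two limits. The t-ratio for a fixed contrast is covered directly by Theorem 2.

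*Part (b).* If $\sigma/s$ is bounded, then $v=O(\|w\|_s^2)$. If $q=2$, then $v\le\|w\|_s^2\sum_j\sigma_j^2/k=O_p(\|w\|_s^2)$. With Step 3 and (2), this gives $\sqrt{\hat v}\asymp_p\rho_k(a)$. Changing $k$ by a bounded factor changes $N$, and hence $\rho_k$, by a bounded factor.

*Part (c).* The rows are in general position almost surely, so $\nu=n-d+1$ and $k$ has exact order $d(n/d)^{2/q}$. Step 2 holds by uniform integrability, as $n/d\to\infty$. The sum in Step 3 is zero for a small fixed $t$. The proof of (a) then applies unchanged. QED.

### 8.4 Two lemmas on $\rho_{n,q}$

In the rest of the Appendix, apart from Section 8.7, $k=n^{2/q}$. Write $\rho=\rho_{n,q}(a)$ and define
$$h(x,b)=\min\Big\{\frac{(x^Tb)^2}{s(x)^2},\frac{|x^Tb|}{\sqrt k}\Big\},\qquad\phi(x,b)=\min\{h(x,b),1\},$$
$$H_n(b)=nE[\phi(X_1,b)],\qquad R_n(L)=\sup\{a^Tb:H_n(b)\le L\}.$$

**Lemma 1.** *Let $\mathbf X$ have rank $d$. There is $\hat b$ with $a^T\hat b=\rho$ and $\sum_jh(X_j,\hat b)\le1$. Conversely, $\sum_jh(X_j,b)\le1$ implies $a^Tb\le2\rho$.*

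*Proof.* The function $\rho_k$ is a norm on $\mathbb R^d$. So it has a supporting vector $\hat b$, with $a^T\hat b=\rho$ and $y^T\hat b\le\rho_k(y)$ for all $y$. Take the shortest such vector, which is a measurable function of the design. Putting $y=\mathbf X^Tw$ gives $w^T\mathbf X\hat b\le N(w)$ for all $w$.

Let $w_j$ be $X_j^T\hat b/s_j^2$ clipped at $\pm k^{-1/2}$, and let $F=\sum_jh(X_j,\hat b)$. Then $w^T\mathbf X\hat b=F$ and $\|w\|_s^2\le F$. So $F\le\max(\sqrt F,1)$, which gives $F\le1$.

For the converse, let $w$ attain $\rho$. Split $a^Tb=\sum_jw_jX_j^Tb$ according to which term gives the minimum in $h$. The first part is at most $\|w\|_s$ by Cauchy–Schwarz. The second is at most $\sqrt k\|w\|_\infty$. QED.

The next lemma moves from the sample to the population without any tail condition. It combines a leave-one-out argument, as in Calafiore and Campi (2005), with a total sensitivity bound in the spirit of Langberg and Schulman (2010).

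**Lemma 2.** *For every $L>0$, $\Pr\{\operatorname{rank}\mathbf X=d,\ \rho>R_n(L)\}\le2d^2/L$.*

*Proof.* Set $\hat b=0$ when the rank is below $d$. Draw one more predictor $X_{n+1}$, and let $b_i$ be $\hat b$ computed from the $n$ predictors other than $X_i$. Since $\phi\le1$, Lemma 1 gives $\sum_{j\le n+1}\phi(X_j,b_i)\le2$ for each $i$.

Among the $b_i$, choose a basis $e_1,\dots,e_{d'}$ of their span with the largest volume, where $d'\le d$. By Cramer's rule, every $b_i$ has coefficients in $[-1,1]$ in this basis. Now $\sqrt{\phi(x,b)}$ is a concave nondecreasing function of $|x^Tb|$ which vanishes at zero, so it is subadditive. Hence
$$\phi(X_i,b_i)\le\Big\{\sum_l\phi(X_i,e_l)^{1/2}\Big\}^2\le d\sum_l\phi(X_i,e_l).$$
Summing over $i$ gives $\sum_i\phi(X_i,b_i)\le2d^2$. As $X_i$ is independent of $b_i$, each of the $n+1$ terms has mean $E[H_n(\hat b)]/n$. So $E[H_n(\hat b)]\le2d^2$. The event in the lemma implies $H_n(\hat b)>L$, and Markov's inequality finishes the proof. QED.

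### 8.5 Proof of Theorem 4

By Step 1 of Section 8.3, $\mathbf X$ has rank $d$ with probability tending to one.

*Upper bound.* If $\alpha>1$ and $q=2$, then $\kappa=1/2$ and that step gives the bound. Otherwise fix $M$, and consider any $b$ with $a^Tb\ge Mn^{-\kappa}$. For large $n$:

- If $\alpha>1$ and $q>2$, then $n^{-\kappa}=k^{-1/2}(k/n)^{1/\alpha}$ and $H_n(b)\ge(n/k)\Pr(|X_1^Tb|>k^{-1/2})\ge c_1M^\alpha$.
- If $\alpha<1$, then $n^{-\kappa}=k^{1/2}n^{-1/\alpha}$ and $H_n(b)\ge n\Pr(|X_1^Tb|>k^{1/2})\ge c_1M^\alpha$.

So $R_n(c_1M^\alpha/2)\le Mn^{-\kappa}$. Lemma 2 gives $\rho=O_p(n^{-\kappa})$.

*Lower bound.* Integrating the tail bound, for $t>0$,
$$H_n(tb_0)\le nc_2t^\alpha\Big\{\int_0^{k^{-1/2}}2u^{1-\alpha}du+k^{-1/2}\int_{k^{-1/2}}^{k^{1/2}}u^{-\alpha}du\Big\}\le Knt^\alpha\max(k^{\alpha/2-1},k^{-\alpha/2}),$$
for a constant $K$. The right side equals $K(tn^\kappa)^\alpha$. Take $t=\eta n^{-\kappa}$. With probability at least $1-K\eta^\alpha$ we have $\sum_j\phi(X_j,tb_0)<1$, and then $\phi=h$ in every term. Lemma 1 gives $\rho\ge\eta n^{-\kappa}/2$. QED.

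### 8.6 Proof of Theorem 5

*Hiding a shift.* Let $f$ be a function with $|f|\le\sqrt k$, and let $\xi$ be uniform on $(0,1)$ and independent of everything else. Put
$$\pi=|f(X_1)|/\sqrt k,\qquad Z=\sqrt k\operatorname{sign}\{f(X_1)\}1_{\xi\le\pi},\qquad W_f=Z-f(X_1).$$
Then $W_f$ is bounded. Since $f(X_1)=E[Z|X_1]$ and $k^{q/2}=n$,
$$E[W_f|X_1]=0,\qquad E[|W_f|^q|X_1]\le2^qn\pi,\qquad\Pr(Z\ne0|X_1)=\pi.\tag{6}$$

Given $b$, let $A_1$ be the set of $x$ where $\phi(x,b)=(x^Tb)^2/s(x)^2$. Let $A_2$ be the part of the remainder where $\phi(x,b)=|x^Tb|/\sqrt k$. On the rest, $A_3$, we have $\phi=1$. Take $f(x)=x^Tb\,1_{A_2}(x)$, and replace $(\beta,W)$ by $(\beta+b,W+W_f)$. The $j$-th outcome changes by
$$X_j^Tb\,1_{A_1}(X_j)+X_j^Tb\,1_{A_3}(X_j)+Z_j .$$

Condition on $\mathbf X$ and put $F=\sum_j\phi(X_j,b)$. With probability at least $1-F$, the last two terms vanish for every $j$. The first term shifts the Gaussian vector $(\varepsilon_j)$ by a vector of length at most $\sqrt F$. So, given $\mathbf X$, the total variation distance between the two samples and the added errors satisfy
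$$\mathrm{TV}\le F+\sqrt F/2,\qquad n^{-1}\sum_jE|W_{f,j}|^q\le2^qF.\tag{7}$$
For random predictors, taking expectations gives (7) with $H_n(b)$ in place of $F$.

*Part (a).* Start from $W=0$ and take $b=\hat b/9$. As $h(x,\hat b/9)\le h(x,\hat b)/9$, we have $F\le1/9$ and $\mathrm{TV}\le5/18$. So the interval contains both $a^T\beta$ and $a^T\beta+\rho/9$ with probability at least $1-0.05-0.05-5/18>0.6$.

*Part (b), Step 1: a complete space of laws.* Take $X_1$, $\varepsilon_1$ and uniforms $\xi_1,\xi_2,\dots$, all independent. Let $\mathbb B$ be the Banach space of pairs $z=(\beta,W)$, where $W\in L^q$ is a function of $(X_1,\xi_1,\xi_2,\dots)$ with $E[W|X_1]=0$. Each $z$ gives a law $P_z\in\mathcal P_q$.

Let $\mathbb B_0$ be the set of $z$ for which $W$ is bounded and uses finitely many of the $\xi_i$. This set is dense. To approximate $W$, condition it on $(X_1,\xi_1,\dots,\xi_i)$, truncate, and subtract the conditional mean given $X_1$.

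Because of the Gaussian component,
$$\mathrm{TV}(P_z,P_{z'})\le E\min\{1,|X_1^T(\beta-\beta')+W-W'|\}.$$
So for each $n$ the law of the sample is continuous in $z$, in total variation. As $I_n$ is closed, the reverse Fatou lemma shows that $z\mapsto P_z(a^T\beta\in I_n)$ is upper semicontinuous. Hence for each positive integer $K$ the set
$$O_K=\{z:P_z(a^T\beta\in I_n)<1/K\text{ for some }n\ge K\}$$
is open. If every $O_K$ is dense, Baire's theorem gives a point in all of them, which proves (b). It remains to approximate a given $z\in\mathbb B_0$ by points of $O_K$.

*Step 2: a subsequence of sample sizes.* Fix $\eta\in(0,1)$ and put $L=2d^2/\eta$. We may assume $\epsilon\le1$. From the definition of $\phi$, for positive integers $m$,
$$H_{mn}\ge m^{1-1/q}H_n.\tag{8}$$
The function $H_1$ is continuous, positive away from zero, and nondecreasing along rays. So by (8), the sets $\{H_n\le L\}$ shrink to the origin, and $R_n(L)$ is finite for large $n$. Also $\phi(x,b)\le|x^Tb|^\epsilon$, so $R_n(L)\ge c_3n^{-1/\epsilon}$ for some $c_3>0$.

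Choose $m$ with $m^{1-1/q}\ge L/\eta$, and put $\Gamma=2m^{1/\epsilon}$. By (8), $R_{mn}(L)\le R_n(\eta)$. Suppose $R_n(\eta)<R_n(L)/\Gamma$ for all large $n$. Then for a fixed large $n$ and all $i$,
$$R_{m^in}(L)\le2^{-i}m^{-i/\epsilon}R_n(L),$$
which contradicts the lower bound. So along a subsequence of $n$ there are $b_n\to0$ with
$$H_n(b_n)\le\eta,\qquad a^Tb_n\ge R_n(L)/(2\Gamma).$$

*Step 3: the perturbation.* Let $M=\lceil1/\eta\rceil$, and take $n$ large in the subsequence. By Lemma 2, $\rho\le R_n(L)$ with probability at least $1-\eta-o(1)$. The length of $I_n$ is $o_p(\rho)$ under $P_z$. So with probability at least $1-2\eta$ it is less than $a^Tb_n/M$.

On that event, $I_n$ contains at most one of the points $a^T(\beta+ib_n/M)$, $i=1,\dots,M$. Hence for some $i$, the vector $b=ib_n/M$ has
$$P_z\{a^T(\beta+b)\in I_n\}\le3\eta,\qquad H_n(b)\le\eta .$$
Let $z'=(\beta+b,W+W_f)$, with $W_f$ built from one of the uniforms that $W$ does not use. By (7), the coverage at $z'$ is at most $4\eta+\sqrt\eta/2$. The distance from $z$ to $z'$ is at most $\|b_n\|+2\eta^{1/q}$. Taking $\eta$ small and then $n$ large gives points of $O_K$ arbitrarily near $z$. QED.

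### 8.7 Proofs of Theorem 6 and Corollary 1

Let $p_A=\Pr(X_1\in A)$ and $\mu_A=E[U_1^21_{X_1\in A}]$. Define $\omega$ like $\hat\omega$, using $p_A$ and $\mu_A$. Then $\omega\le\underline\sigma^{-2}$. There are at most $\log n$ cubes, and $\|x\|^2\le d\log n$ on them. Call a quantity *small* if it is $O_p(n^{-\gamma})$ for some $\gamma>0$.

*Step 1: sampling errors.* The inequality of von Bahr and Esseen (1965) states that $E|\sum_jZ_j|^p\le2\sum_jE|Z_j|^p$ for independent mean zero $Z_j$ and $1\le p\le2$. Use it with $p=\min(q/2,2)>1$.

By (4), (5) and Cauchy–Schwarz, the pilot average of $|\hat U_j^2-U_j^2|$ is small. Hence $\sum_A(|\hat p_A-p_A|+|\hat\mu_A-\mu_A|)$ is small. The denominators in $\hat\omega$ and $\omega$ are at least $(\log n)^{-2}$, so $\sup_x|\hat\omega-\omega|$ is small.

Let $\hat B$ and $\hat M$ be the averages over $j>m$ of $\hat\omega(X_j)X_jX_j^T$ and $\hat\omega(X_j)^2\sigma_j^2X_jX_j^T$. Then $(n-m)\check V_n=\hat B^{-1}\hat M\hat B^{-1}$. By the same inequality, $\hat B$ and $\hat M$ differ by small amounts from
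$$B_n=E[\omega(X_1)X_1X_1^T],\qquad M_n=E[\omega(X_1)^2\sigma_1^2X_1X_1^T].$$

*Step 2: the weights converge.* On the cube $A$ containing $X_1$,
$$1/\omega(X_1)=\mu_A/p_A+(\log n)^{-2}/p_A .$$
The first term tends to $\sigma_1^2$ almost surely, by martingale convergence. The second has mean at most $1/\log n$ over the cubes. So $\omega(X_1)\to\sigma_1^{-2}$ in probability.

Restrict the expectations to $\|X_1\|\le R$ and use dominated convergence. For every $R$, both $B_n$ and $M_n$ are at least $J_R-o(1)I_d$. In particular their smallest eigenvalues are bounded away from zero.

*Step 3: upper bound on the variance.* The cubes have diameter $\Delta=\sqrt d\,2^{-\ell}\to0$. The value $\omega_A$ of $\omega$ on $A$ satisfies $\omega_A\mu_A\le p_A$. So
$$b^TM_nb\le\sum_A\omega_Ap_A\sup_{x\in A}(x^Tb)^2\le E[\omega(X_1)(|X_1^Tb|+\Delta\|b\|)^2]\le\{(b^TB_nb)^{1/2}+\Delta\|b\|/\underline\sigma\}^2 .$$
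With Steps 1 and 2, this gives $\hat M\preceq\{1+o_p(1)\}\hat B$. Therefore $n\check V_n\preceq J_R^{-1}+o_p(1)I_d$ for every large $R$.

*Step 4: lower bound on the variance.* Let $b_R=J_R^{-1}a$, which tends to $b=V^*a$. Fatou's lemma gives
$$E[(X_1^Tb)^2/\sigma_1^2]\le\lim_Rb_R^TJ_Rb_R=a^TV^*a .$$
If $\mathbf X^Tw=a$, then
$$2a^TV^*a=2\sum_jw_jX_j^Tb\le n\sum_jw_j^2\sigma_j^2+\frac1n\sum_j\frac{(X_j^Tb)^2}{\sigma_j^2}.$$
The law of large numbers now proves the last claim of the theorem. Together with Step 3 it gives $n\check V_n\to V^*$ in probability.

*Step 5: normality.* Each contrast of $\check\beta$ has weights $w_j=\hat\omega(X_j)X_j^T\lambda$ for $j>m$, and $v=(n-m)\lambda^T\hat M\lambda$. So $\|w\|_\infty^2/v=O_p(n^{-1}\log n)$, uniformly in $\lambda$. By (5) and $q>2$, $\sup_\lambda\delta(w)=o_p(1)$. Apply Theorem 2 to the observations $j>m$, conditioning on the pilot as well as on $\mathbf X$, and finish as in Theorem 3(a). QED.

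*Proof of Corollary 1.* The bound on the standard error is immediate from the rule.

The eigenvalues of $B_n$ and $M_n$ lie between a positive constant and a multiple of $\log n$, while the errors in Step 1 are small. So the ratio of $\check{se}^2$ to the constant $a^TB_n^{-1}M_nB_n^{-1}a/n$ tends to one in probability. So does the ratio of $\widetilde{se}^2$ to $a^TV_na$.

As $\zeta$ has a bounded density, using these two quantities in the rule changes the choice with probability tending to zero. The modified choice depends only on $(\mathbf X,\zeta)$. Given $(\mathbf X,\zeta)$, Theorem 2 shows that the distribution function of each t-ratio converges to $\Phi$ in probability. So the reported t-ratio is asymptotically $N(0,1)$. QED.

### 8.8 Proof of Theorem 7

Use the space $\mathbb B$ of Section 8.6 with $q=2$, so $k=n$. As there, the sets
$$O_K=\{z:P_z(\sqrt n|T_n-a^T\beta|\le K)<1/K\text{ for some }n\ge K\}$$
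are open, and it is enough to approximate each $z=(\beta,W)\in\mathbb B_0$ by points of $O_K$.

Let $g$ be the function in (3) at $P_z$. Fix $\eta>0$ and $M>0$. The set $A=\{x:|g(x)|>M\}$ has probability $p_A>0$. Put
$$f(x)=\frac{\eta\operatorname{sign}\{g(x)\}1_A(x)}{p_A\sqrt n},\qquad z'=(\beta,W+W_f).$$
For large $n$, $|f|\le\sqrt n$, and $nE[\pi]=\eta$. By (6), $z'$ is within $2\sqrt\eta$ of $z$. Also by (6), a sample from $P_{z'}$ is within total variation distance $\eta$ of the shifted sample $(X_j,Y_j-f(X_j))_{j\le n}$, where $(X_j,Y_j)\sim P_z$.

The shift moves the Gaussian vector $(\varepsilon_j)$ by at most $\eta/p_A$. So its likelihood ratio has second moment at most $\exp(\eta^2/p_A^2)$, and the remainder in (3) is still $o_p(1)$ for the shifted sample. For that sample,
$$\sqrt n(T_n-a^T\beta)=n^{-1/2}\sum_jg(X_j)U_j-\eta E\big[|g(X_1)|\,\big|\,X_1\in A\big]+o_p(1).$$
The first term has a finite variance that does not depend on $M$. The second exceeds $\eta M$ in absolute value. Taking $M$ large and then $n$ large gives
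$$P_{z'}(\sqrt n|T_n-a^T\beta|\le K)\le2\eta .$$
As $\eta$ is arbitrary, $O_K$ is dense. QED.
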